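# A short semi-local convergence proof for frozen Newton-like methods under generalized Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**MSC:** 65J15, 47J25, 65H10

**Keywords:** Banach space; Frozen Newton-like method; Semi-local convergence; Residual estimate

**Abstract.** We give a short proof of the semi-local convergence theorem of Argyros and George for frozen Newton-like methods. It uses the triangle inequality, one finite geometric sum and completeness. One hypothesis of that theorem contains a factor $\alpha(r)$ in which $r$ is ambiguous. Taking $r$ to be the length of the increment, as the published convergence proof does, we obtain every conclusion with the same constants, together with a sharper error bound. If $r$ is only the radius of a ball containing the points, the theorem is false. For that reading we give a counterexample and prove a corrected statement by the same argument.

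## 1. Introduction

Let $F:\mathcal D\subseteq\mathcal X\to\mathcal Y$ be a continuous map between Banach spaces, and let $L$ assign to each point of $\mathcal D$ a bounded linear operator from $\mathcal X$ to $\mathcal Y$. Open and closed balls are written $U(x,r)$ and $\bar U(x,r)$. A frozen Newton-like method for the equation

$$F(x)=0 \tag{1.1}$$

has the form

$$x_{n+1}=x_n-L(y_n)^{-1}F(x_n),\qquad n=0,1,2,\ldots, \tag{1.2}$$

where $y_n$ is one of those points among $x_0,\ldots,x_n$ at which $L$ is invertible. We assume that $L(x_0)$ is invertible, so a choice is always available. Argyros and George [1] take the last such point whose index does not exceed a prescribed $t_n\le n$. We allow any rule. Newton's method, its modified form and Picard iteration are examples.

The main result of [1], Theorem 2.3, asserts that the iterates stay in a ball, converge to a locally unique solution and obey seven estimates. The only proof of it known to us is the original one, which follows the technique of Ezquerro, Hernández and Rubio [4,5]. That proof has five stages:

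- It bounds the inverses by the Banach lemma.
- It controls the steps and the positions of the iterates by a joint induction.
- It sums tails of the series of steps to obtain the limit and the error bounds.
- It shows that the limit is a solution.
- It proves uniqueness by a second convergence argument.

Related theorems for nonsmooth problems are due to Qi and Sun [7] and Cibulka et al. [2]. Roubal [8, Section 3] has a short argument for a different method, again by joint induction and tail sums, with no uniqueness assertion.

Our proof is simpler in the following ways.

1. The linearization hypothesis holds with one constant on the whole ball. Step lengths need not be monitored in order to apply it.
2. That constant yields an inequality, (2.9) below, which bounds distances by residuals. This one inequality gives the Cauchy property, the error bounds and uniqueness. The tail sums and the second convergence argument disappear, and so does the extra inequality assumed in [1] for uniqueness.
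3. Stopping the sequence if it leaves the ball separates the estimate of the steps from that of the positions. No joint induction is needed.
4. Neither the Banach lemma nor a fixed point theorem is used.

The individual devices are known. Inequality (2.9) is the fundamental contraction inequality with which Palais [6] proved the contraction principle. Here it is applied to a sequence that need not be an orbit of the contraction. The normalization $L(x_0)=I$ is the usual affine invariance [3]. The residual identity in (2.10) is standard and also appears in [1]. Subdividing a segment and stopping at a first exit are folklore.

Section 2 fixes the hypotheses and proves the theorem. Section 3 treats the other reading of the ambiguous hypothesis. Section 4 contains an extremal example, and Section 5 concludes.

## 2. Semi-local convergence analysis

Fix a closed ball $B=\bar U(x_0,\rho)\subseteq\mathcal D$, and write

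$$E(u,v,z)=L(x_0)^{-1}\bigl(F(v)-F(z)-L(u)(v-z)\bigr).$$

We use the following conditions $(\mathcal C)$, in which $\alpha,\gamma:[0,\rho]\to[0,\infty)$ are non-decreasing.

**(c1)** $F$ is continuous on $B$, $L(x_0)$ is invertible, and $\|L(x_0)^{-1}F(x_0)\|\le\eta$.

**(c2)** $\|L(x_0)^{-1}(L(u)-L(x_0))\|\le\gamma(\|u-x_0\|)$ for $u\in B$.

**(c3)** $\|E(u,v,z)\|\le\alpha(\eta)\|v-z\|$ for $u,v,z\in B$ with $\|v-z\|\le\eta$.

**(c4)** With $g(t)=\alpha(\eta)/(1-\gamma(t))$, there is $r_0\in(\eta,\rho]$ such that

$$\gamma(r_0)<1,\qquad g(r_0)<1,\qquad r_0=\eta+\frac{g(\eta)\eta}{1-g(r_0)}.$$

**Remark 2.1.** We compare $(\mathcal C)$ with conditions (a1)–(a7) of [1].

(a) Condition (a3) is printed as
$$\|E(u,v,z)\|\le\alpha(r)\|v-z\|\qquad\text{for }u,v,z\in U_0=\bar U(x_0,r)\cap U(x_0,\beta),$$
where $\alpha$ is defined on $[0,\beta)$ and $U(x_0,\beta)\subseteq\mathcal D$. The convergence proof in [1] takes $U_0\supseteq U(x_0,r_0)$ and applies (a3) with right side $\alpha(\|v-z\|)\|v-z\|$; see (2.12), (2.14) and (2.15) there. We call this the *increment reading*. It implies (c3) because $\alpha$ is monotone.

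(b) Uniqueness is asserted in [1] on $U_1=\bar U(x_0,r)\cap\bar U(x_0,r_1)$. Here (a7) requires $r_1\ge r_0$ and $\alpha(r_1)+\gamma(r_0)<1$, so in particular $r_1<\beta$. Thus $U_1$ is a closed ball with $\bar U(x_0,r_0)\subseteq U_1\subseteq U_0$, and we may take $B=U_1$.

(c) Conditions (c1) and (c2) are (a1) and (a2) restricted to $B$. Condition (c4) is contained in (a4)–(a6), the inequality $r_0>\eta$ being recorded in (a6). We do not need $r_0$ to be the smallest root of its equation.

Hence Theorem 2.3 below contains all of [1, Theorem 2.3] in the increment reading.

One could instead take (a3) to hold for each $r$, with $r$ only the radius of the ball. We call this the *radius reading*. In that reading the printed theorem cannot be proved, as the next example shows.

**Example 2.2.** Let $\mathcal X=\mathcal Y=\mathbb R$, $\mathcal D=[-3,3]$, $x_0=0$, $L\equiv1$ and

$$F(x)=-1+\frac x2-\frac{x^2}{14}.$$

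Take $\eta=1$, $\gamma\equiv0$ and $\beta=3$. Since

$$E(u,v,z)=-\Bigl(\frac12+\frac{v+z}{14}\Bigr)(v-z),$$

the radius reading of (a3) holds for every $r$ with $\alpha(r)=\frac12+\frac r7$. Then $g\equiv\frac9{14}$, and the equation for $r_0$ has the single root $\frac{14}5<3$. For $r_1=r_0$ we have $\alpha(r_1)+\gamma(r_0)=\frac9{10}<1$. So (a1)–(a7) hold in this reading. Yet $-14F(x)=(x-\frac72)^2+\frac74$, and $F$ has no real zero.

For the theorem, put $q=g(r_0)$ and $s_n=\|x_{n+1}-x_n\|$. Estimates (2.1)–(2.7) are numbered as in [1].

**Theorem 2.3.** *Under the conditions $(\mathcal C)$, the iterates (1.2) are well defined, lie in $U(x_0,r_0)$ and converge to a point $p$, which is the only zero of $F$ in $B$. The following estimates hold, with $n\ge2$:*

$$s_0\le\eta, \tag{2.1}$$

$$s_1\le g(\eta)s_0\le g(\eta)\eta, \tag{2.2}$$

$$\|x_n-x_0\|\le\frac{1-q^{n-1}}{1-q}\,s_1+\eta\le r_0, \tag{2.3}$$

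$$\|x_0-p\|\le\Bigl(\frac{g(\eta)}{1-q}+1\Bigr)\eta, \tag{2.4}$$

$$\|x_1-p\|\le\frac{g(\eta)\eta}{1-q}, \tag{2.5}$$

$$s_n\le q^{n-1}s_1, \tag{2.6}$$

$$\|x_n-p\|\le\frac{q^{n-1}}{1-q}\,s_1. \tag{2.7}$$

*In addition, with $a=\alpha(\eta)$,*

$$\|x_n-p\|\le\frac a{1-a}\,s_{n-1}\qquad(n\ge1). \tag{2.8}$$

**Proof.** Multiplying $F$ and $L$ by $L(x_0)^{-1}$ changes neither the iterates nor the zeros, so assume $L(x_0)=I$. By (c4), $\eta>0$ and $0<a\le g(\eta)\le q<1$.

Cut a segment $[z,v]\subseteq B$ into pieces of length at most $\eta$ and add (c3) over the pieces. This gives $\|E(u,v,z)\|\le a\|v-z\|$ for all $u,v,z\in B$. Taking $u=x_0$, we get

$$(1-a)\|v-z\|\le\|F(v)-F(z)\|\qquad(v,z\in B). \tag{2.9}$$

Run (1.2), but put $x_{n+1}=x_n$ whenever $x_n\notin U(x_0,r_0)$. Let $n\ge1$. If $x_n\in U(x_0,r_0)$, then so are all earlier iterates, and (c2) and (1.2) give

$$
\begin{aligned}
\bigl(1-\gamma(\|y_n-x_0\|)\bigr)s_n&\le\|L(y_n)(x_{n+1}-x_n)\|\\
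&=\|F(x_n)\|=\|E(y_{n-1},x_n,x_{n-1})\|\le a\,s_{n-1}.
\end{aligned}\tag{2.10}
$$

Otherwise $s_n=0$. Since $\|y_1-x_0\|\le s_0=\|F(x_0)\|\le\eta$, in both cases

$$s_1\le g(\eta)s_0,\qquad s_n\le q\,s_{n-1}\quad(n\ge2). \tag{2.11}$$

This proves (2.1), (2.2) and (2.6). Adding the steps gives, for $n\ge1$,

$$\|x_n-x_0\|\le\eta+\frac{1-q^{n-1}}{1-q}\,s_1<\eta+\frac{g(\eta)\eta}{1-q}=r_0.$$

So (2.3) holds and the sequence is never stopped.

By (2.6) and (2.10), $F(x_n)\to0$. By (2.9), $\{x_n\}$ is therefore a Cauchy sequence. Its limit $p\in\bar U(x_0,r_0)$ is a zero of $F$ by continuity, and (2.9) excludes any other zero in $B$.

Finally, (2.9) and (2.10) give $(1-a)\|x_n-p\|\le\|F(x_n)\|\le a\,s_{n-1}$, which is (2.8). As $a\le g(\eta)\le q$, the case $n=1$ implies (2.5), and adding (2.1) gives (2.4). For $n\ge2$ it implies (2.7), because $s_{n-1}\le q^{n-2}s_1$. $\square$

**Remark 2.4.**

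(a) In its uniqueness step, [1] uses (a3) with the constant $\alpha(r_1)<1$ on $U_1$. Suppose one assumes this, and assumes (c3) only on $\bar U(x_0,r_0)$. Nothing is lost. Theorem 2.3 applies with $\rho=r_0$, and (2.9) holds on $U_1$ with $\alpha(r_1)$ in place of $a$, which gives uniqueness there.

(b) The inequality $r_0>\eta$ stated in (a6) excludes only the case $\alpha(\eta)=0$. In that case (c3) gives $F(x_1)=0$, so $x_n=p$ for $n\ge1$, and (2.9) holds with $a=0$. All conclusions persist, except that the iterates may lie on the boundary of the ball.

(c) The proof does not need $L$ to be invertible at every iterate, since the method selects a point where it is. Invertibility does hold throughout $\bar U(x_0,r_0)$, by (c2), $\gamma(r_0)<1$ and the Neumann series. The rule of [1] therefore always selects $y_n=x_{t_n}$.

## 3. Convergence analysis in the radius reading

The radius reading can be repaired by changing one symbol in the definition of $g$. Let $(\mathcal C')$ consist of (c1), (c2) and the following two conditions.

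**(c3′)** $\|E(u,v,z)\|\le\alpha(r)\|v-z\|$ for $0\le r\le\rho$ and $u,v,z\in\bar U(x_0,r)$. Also $\alpha(\rho)<1$.

**(c4′)** Condition (c4) holds with $g(t)=\alpha(t)/(1-\gamma(t))$.

**Remark 3.1.** For $\rho=r_1$, the requirement $\alpha(\rho)<1$ follows from (a7). The radius reading is the one suited to majorants such as $\alpha(t)=ct$, which occur in the examples of [1]. In the increment reading, arbitrarily fine subdivision shows that such a majorant forces $F$ to be affine on the ball.

**Theorem 3.2.** *Under the conditions $(\mathcal C')$, all conclusions of Theorem 2.3 hold with $g$ as in (c4′), $q=g(r_0)$ and $a=\alpha(r_0)$.*

**Proof.** Normalize and stop the sequence as before. Now $\eta>0$, $0<g(\eta)\le q<1$ and $a\le q$. Condition (c3′) with $r=r_0$ gives (2.9) on $\bar U(x_0,r_0)$, and also (2.10), without any subdivision.

The points $y_0=x_0$ and $x_1$ lie in $\bar U(x_0,\eta)$, so for $n=1$ the right side of (2.10) improves to $\alpha(\eta)s_0$. Hence (2.11) holds. Confinement to $U(x_0,r_0)$, convergence to a zero $p$, and estimates (2.1)–(2.3) and (2.6)–(2.8) follow exactly as before.

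The improved bound and (2.9) give

$$\|x_1-p\|\le\frac{\alpha(\eta)\eta}{1-a}\le\frac{g(\eta)\eta}{1-q},$$

which proves (2.5) and then (2.4). Lastly, (2.9) holds on $B$ with $\alpha(\rho)<1$ in place of $a$, so $p$ is the only zero in $B$. $\square$

## 4. A special case and an example

For $\mathcal X=\mathcal Y$ and $L\equiv I$, method (1.2) is Picard iteration for $I-F$. We may take $\gamma\equiv0$, and (2.8) becomes the classical a posteriori bound for contractions. The estimates are attained already in this case.

**Example 4.1.** Let $\mathcal D=\mathbb R$, $x_0=0$, $L\equiv1$ and

$$F(x)=x-a|x|-\eta,\qquad 0<a<1,\quad \eta>0.$$

This map is not differentiable at $x_0$. Both $(\mathcal C)$ and $(\mathcal C')$ hold with $\alpha\equiv a$, $\gamma\equiv0$ and $\rho=r_0=\eta/(1-a)$. One finds

$$x_n=\frac{1-a^n}{1-a}\,\eta,\qquad s_n=a^n\eta,\qquad p=r_0.$$

Every inequality in (2.1)–(2.8) is an equality, except the last one in (2.3), which becomes an equality in the limit.

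## 5. Conclusion

With the linearization hypothesis read as in its original convergence proof, the semi-local theorem of [1] follows from two elementary estimates. Estimate (2.10) makes the steps and residuals decay, and (2.9) converts that decay into convergence, uniqueness and error bounds. In the radius reading the printed theorem fails, and the same two estimates prove it once $\alpha(\eta)$ is replaced by $\alpha(t)$ in the definition of $g(t)$.

## References

[1] I.K. Argyros, S. George, Unified convergence analysis of frozen Newton-like methods under generalized conditions, J. Comput. Appl. Math. 347 (2019) 95–107.

[2] R. Cibulka, A.L. Dontchev, J. Preininger, T. Roubal, V. Veliov, Kantorovich-type theorems for generalized equations, J. Convex Anal. 25 (2018) 459–486.

[3] P. Deuflhard, G. Heindl, Affine invariant convergence theorems for Newton's method and extensions to related methods, SIAM J. Numer. Anal. 16 (1979) 1–10.

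[4] J.A. Ezquerro, M.A. Hernández, Newton's Method: An Updated Approach of Kantorovich's Theory, Birkhäuser, Cham, 2017.

[5] M.A. Hernández, M.J. Rubio, A uniparametric family of iterative processes for solving nondifferentiable equations, J. Math. Anal. Appl. 275 (2002) 821–834.

[6] R.S. Palais, A simple proof of the Banach contraction principle, J. Fixed Point Theory Appl. 2 (2007) 221–223.

[7] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993) 353–367.

[8] T. Roubal, On semilocal convergence of a semismooth\* Newton method, preprint, 2026, arXiv:2611.32177.
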